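# Multiplicity Bounds the Quantum Advantage in Fragment Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of local Hamiltonians can split its Hilbert space into many copies of a few small invariant subspaces. Mints and Anschuetz proposed classifying these fragments with quantum neural networks and asked whether the task can be dequantized. We study its cost for classical learners that measure their inputs site by site.

Consider $L$ sites of fixed dimension $d$ and generators that each act on at most $k$ sites, with $k\ge2$ fixed. If every sector to be classified has multiplicity at least $2^{-b}d^L$, such a learner solves the task, and simulates the network, in time $\mathrm{poly}(L)\,2^{O(\min\{L,\,b^{k-1}\})}$. For $d\ge5$ this exponent is optimal, unconditionally. We construct two sectors of dimension at most $L$ for which every such learner needs $2^{\Omega(\min\{L,\,b^{k-1}\})}$ copies, while an explicit network needs one. Finally, an algebra of polynomial dimension with $k$-local generators acts on only $O(\log L)$ sites, so that case is classically solvable in polynomial time.

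## 1 Introduction

Symmetry can make a quantum neural network (QNN) trainable by confining it to a small space. The same confinement often lets a classical computer reproduce the network after simple measurements of the input states (Anschuetz et al., 2023; Goh et al., 2025; Cerezo et al., 2025; Bärligea et al., 2026). These simulations need a workable basis of the underlying algebra, and local generators do not obviously provide one.

Mints and Anschuetz (2025) turned this obstacle into a learning problem. Local operators generate an associative algebra, and one must decide which irreducible sector contains a given state. They consider algebras of polynomial dimension and, failing that, restrict to a few sectors of polynomial dimension. Assuming eigenstate thermalization, they argue that a QNN can be trained for the task. They conjecture that it is classically hard and invite attempts to simulate it. We know of no published general simulation or lower bound for this problem.

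We give both, and they match for sites of dimension at least five. The governing parameter is the multiplicity of a sector, written as $2^{-b}$ times the dimension of the Hilbert space. With $k$-local generators, any two sectors of at least this multiplicity are determined exactly by the generators on $O(b^{k-1})$ sites, however large the system is. Our algorithm finds those sites, and needs neither thermalization nor a spectral gap. Our example hides a sector label among $\Omega(b^{k-1})$ sites.

The closest precedents for the upper bound concern Boolean formulas with many solutions (Hirsch, 1998; Gopalan et al., 2013) and the sunflower lemma (Erdős and Rado, 1960). Ambainis et al. (2009) used relative dimension in place of probability, and Bravyi et al. (2009) used sunflowers to bound the solution spaces of quantum $k$-SAT. In our setting, removing sunflowers one at a time leaves $O(b^k)$ sites. The optimal exponent requires treating many overlapping, noncommuting sunflowers at once, which we do with determinants.

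Section 2 defines the problem and the learners. Section 3 states the results, Section 4 applies them to the regimes of Mints and Anschuetz, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Sectors and Their Multiplicities

Let $\mathcal H=(\mathbb C^d)^{\otimes L}$, and write $\mathcal H_S$ for the factor on a set $S$ of sites. The *generators* $h_1,\dots,h_m$ are Hermitian. The *support* of each, the set of sites where it acts nontrivially, has size at most $k$. No geometry is assumed. The numbers $d,k\ge2$ are fixed, and implied constants may depend on them. For algorithmic statements, the generators have entries in $\mathbb Q(i)$ and total description length $\mathrm{poly}(L)$.

Let $\mathcal A$ be the algebra generated by the $h_i$ and the identity, and let $\mathcal C$ be its commutant. As in Moudgalya and Motrunich (2022),
$$\mathcal H=\bigoplus_\lambda \mathbb C^{N_\lambda}\otimes\mathbb C^{N'_\lambda},\qquad a=\bigoplus_\lambda a^\lambda\otimes\mathrm{Id}\quad(a\in\mathcal A).$$
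The *sectors* $\lambda$ are inequivalent irreducible representations, of dimension $N_\lambda$ and multiplicity $N'_\lambda$.

**Definition 1 (Heavy Sectors).** Put $\tau_\lambda=N'_\lambda/d^L$. For $1\le b\le L\log_2d$, a sector is *$b$-heavy* if $\tau_\lambda\ge2^{-b}$. We write
$$\Delta=\min\{L,\,b^{k-1}\}.$$

We use two elementary facts about a unital $*$-subalgebra $\mathcal B\subseteq\mathcal A$.

- **(F1)** Every irreducible $\mathcal B$-constituent of a $b$-heavy sector is $b$-heavy for $\mathcal B$.
- **(F2)** If $\mathcal B$ and $\mathcal A$ have the same image on a direct sum of sectors, those sectors remain irreducible and pairwise inequivalent for $\mathcal B$.

### 2.2 The Task and the Networks

Fix an orthonormal basis $\{|q\rangle\}$ of each $\mathbb C^{N_\lambda}$. A *Schur state* with *label* $(\lambda,q)$ is a vector $|q\rangle\otimes|p\rangle$ in the summand $\lambda$. We allow any unit vector $|p\rangle$, since the learner is not told a basis of the multiplicity space.

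**Definition 2 (Fragment Classification).** The learner receives the generators, copies of $M=\mathrm{poly}(L)$ training Schur states with names for their labels, and copies of a test Schur state. The test label occurs in the training set, and the learner must name it.

A *network* is a product of gates
$$\exp\Big(i\,\mathrm{Id}\otimes B_0+i\sum_j h_j\otimes B_j\Big),$$
where the $B_j$ are Hermitian operators on $\lceil\log_2M\rceil$ ancilla qubits. The ancillas start in $|0\rangle$ and are measured at the end. The ansatz of Mints and Anschuetz, with their suggested trainable generator, is a network for every value of its parameters. Its loss is determined by its output distributions on the training states.

### 2.3 Local Learners

A *local learner* is a classical computer that measures one copy at a time, using single-site measurements that may depend on all earlier outcomes. This includes classical shadows built from single-site measurements. By standard tomography, a local learner estimates the marginal of a state on a set $R$ to trace-norm error $\epsilon$, with failure probability $\eta$, using time and copies $2^{O(|R|)}\mathrm{poly}(1/\epsilon,\log(1/\eta))$.

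## 3 Main Results

### 3.1 Heavy Sectors Are Carried by Few Sites

**Definition 3 (Carriers).** A set $R$ of sites *carries* a family of sectors if, for every generator $h_i$, there is a real linear combination $\tilde h_i$ of generators supported in $R$ such that $h_i^\lambda=\tilde h_i^\lambda$ for all $\lambda$ in the family.

This is an exact identity on every copy of each sector. A small carrier is all that a local learner needs.

**Proposition 1.** Suppose we are given a set $R$ that carries the sectors of two Schur states, together with the $\tilde h_i$. In time $\mathrm{poly}(L)2^{O(|R|)}$, a local learner decides with high probability whether their labels agree. It can also compute the output distribution of any network on either state to error $\epsilon$, with an extra factor polynomial in $1/\epsilon$ and the description length of the network. One round of measurements serves for all networks.

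*Proof.* Let $\mathcal B\subseteq\mathcal L(\mathcal H_R)$ be the unital algebra of the generators supported in $R$. By (F2), it contains a projector $\Pi_{\lambda,q}$ that equals $|q\rangle\langle q|$ on $\lambda$ and vanishes on all other sectors of $\mathcal B$. The marginal $\rho$ of a state with label $(\lambda,q)$ satisfies
$$\mathrm{Tr}(\rho a)=\langle q|a^\lambda|q\rangle=\mathrm{Tr}(\Pi_{\lambda,q}\,a)/\mathrm{Tr}\,\Pi_{\lambda,q}\qquad(a\in\mathcal B).$$
Hence $\mathcal E(\rho)=\Pi_{\lambda,q}/\mathrm{Tr}\,\Pi_{\lambda,q}$, where $\mathcal E$ is the Hilbert–Schmidt projection onto $\mathcal B$. For two marginals, $\mathrm{Tr}(\mathcal E(\rho)\rho')$ is therefore at least $d^{-|R|}$ if the labels agree, and zero otherwise.

We compute $\mathcal E$ exactly from a basis of $\mathcal B$ made of words of length at most $d^{2|R|}$. It is a contraction, so tomography to error $d^{-|R|}/10$ suffices.

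Replacing each $h_i$ by $\tilde h_i$ does not change how a network acts on the two states. The new network involves only $R$ and the ancillas, so we apply it to the estimated marginal. ∎

We find carriers by looking for one conveniently placed copy of a sector.

**Definition 4 (Anchors).** For a set $S$ of sites, let $V_S\subseteq\mathcal H_S$ be the largest subspace such that every generator acts on $V_S\otimes\mathcal H_{S^c}$ as an operator on $V_S$ tensored with the identity. A sector is *anchored on $S$* if it occurs in $V_S\otimes\mathcal H_{S^c}$.

Anchoring persists when $S$ is enlarged. On $V_S\otimes\mathcal H_{S^c}$, the generator $h_i$ acts as its normalized partial trace $\bar h_i$ over $S^c$. All copies of a sector are isomorphic, so
$$\lambda\text{ anchored on }S\ \text{ and }\ \sum_ic_i\bar h_i=0\quad\Longrightarrow\quad\sum_ic_ih_i^\lambda=0.\tag{1}$$

The next lemma is the main technical step.

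**Lemma 1.** Let $S_0,P_1,\dots,P_n$ be disjoint sets of sites, and let $C_1,\dots,C_\kappa\subseteq S_0$. Suppose that each *petal* $P_j$ and each *core* $C_g$ has at most $k$ sites, and that every generator is supported in $S_0$ or in some $C_g\cup P_j$. In time $\mathrm{poly}(L)2^{O(\kappa+b)}$ one can list $2^{O(\kappa+b)}$ sets $J\subseteq[n]$, each of size $O(\kappa+b)$, such that every $b$-heavy sector is anchored on
$$S_J=S_0\cup\bigcup_{j\in J}P_j$$
for some listed $J$.

The cores may overlap, and one petal may meet generators from many cores. The bound $\kappa+b$, in place of $\kappa b$, is what gives the optimal exponent. With a single core, the lemma lets us discard generators.

**Lemma 2.** There is $r=O(b)$ with the following property. Suppose that $r$ generators have supports $C\cup P_1,\dots,C\cup P_r$, with $C,P_1,\dots,P_r$ disjoint. Then a nontrivial real linear combination of them, computable in polynomial time, vanishes on all $b$-heavy sectors.

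**Theorem 1.** Any two $b$-heavy sectors are carried by a set of $O(b^{k-1})$ sites. The family of all $b$-heavy sectors is carried by a set of $O(b^k)$ sites.

**Remark.** The second exponent is optimal. Place sites on a forest with $k$ levels, $w$ roots and $w$ children per internal vertex. For each leaf, take as a generator the product of $|1\rangle\langle1|$ along its path from the root. Fixing $kw$ sites makes any chosen generator equal to $1$ and all others $0$. The resulting sectors are $(kw\log_2d)$-heavy, and a carrier for all of them contains all $w^k$ leaves.

### 3.2 The Classical Algorithm

The smaller carrier depends on the sectors, which the learner does not know. It can be identified from measurements.

**Theorem 2.** Suppose that $b$ is given and that all training and test states lie in $b$-heavy sectors. Then a local learner solves fragment classification with failure probability at most $\eta$, using time and copies
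$$\mathrm{poly}(L,\log(1/\eta))\,2^{O(\Delta)}.$$
It also computes the output distribution of any network on any of these states to error $\epsilon$, with an extra factor polynomial in $1/\epsilon$ and the description length of the network.

### 3.3 A Matching Lower Bound

Our example is a Feynman (1986) clock closed into a ring. Jordan (2017) compressed such clocks by raising their locality. Chia et al. (2026) obtained the tradeoff between clock size and locality that we need, but for ground-state problems, where illegal clock states can be penalized. Here every generator must preserve the legal states exactly, which we arrange with five-level sites.

Let $d\ge5$, let $L$ and $b$ exceed a suitable constant, and put
$$w=\Big\lfloor\min\Big\{\frac{b}{(k-1)\log_2d},\ \frac{L^{1/(k-1)}}{2(k-1)}\Big\}\Big\rfloor,\qquad T=w^{k-1}=\Theta(\Delta).$$
The clock consists of $k-1$ registers of $w$ sites each. The remaining sites, at least $L/2\ge T$ of them, hold data.

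In a *legal* state, each register has exactly one occupied site and its other sites are in a vacuum state $|\varnothing\rangle$. In the first register, the occupied site has four states $|c,\beta\rangle$, consisting of a *toggle* bit $c$ and a *bus* qubit $\beta$. In the other registers it has a single state. The occupied positions form an *address* in $\mathbb Z_w^{k-1}$.

List the addresses cyclically as $a^{(0)},\dots,a^{(T-1)}$, so that neighbors differ in exactly one coordinate. For example, take $a^{(t)}_i=t_i-t_{i+1}\bmod w$, where the $t_i$ are the base-$w$ digits of $t$. The *clock value* $v=2t+c\in\mathbb Z_{2T}$ means address $a^{(t)}$ and toggle $c$. The legal subspace is then $\mathbb C^{2T}\otimes\mathcal K$, where $\mathcal K$ comprises the bus and the data.

A *bus gate* is a unitary on the bus and at most one data site. Given a circuit $U$ of at most $(T-1)/2$ bus gates, pad with identities to write
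$$O=U^\dagger Z_{\rm bus}U=U_{T-1}\cdots U_0$$
as a product of $T$ bus gates. The generators are $h_v=g_v+g_v^\dagger$ for $v\in\mathbb Z_{2T}$, defined as follows.

1. The operator $g_{2t}$ acts on the $k-1$ sites of $a^{(t)}$ and at most one data site. If those clock sites are occupied and the toggle is $0$, it sets the toggle to $1$ and applies $U_t$.
2. The operator $g_{2t+1}$ acts on the $k$ sites belonging to $a^{(t)}$ or $a^{(t+1)}$. It maps their configuration at clock value $2t+1$ to their configuration at clock value $2t+2$, preserving the bus.

Both operators annihilate all other configurations of their clock sites. Every generator is $k$-local.

**Lemma 3.** The legal subspace is invariant and consists of two $b$-heavy sectors $\pm$, each of dimension $2T$ and multiplicity at least $d^{L/2}$. In suitable bases, the states $|0\rangle\otimes\psi$ with $O\psi=\pm\psi$ are Schur states with label $(\pm,0)$. A network of $2T+2$ gates distinguishes these two labels with certainty.

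We choose $U$ so that the sign of $O$ is hidden from local measurements, in the manner of quantum data hiding (DiVincenzo et al., 2002).

**Theorem 3.** Let $d\ge5$ and $k\ge2$, and let $L$ and $b$ be sufficiently large. There is a system of at most $L$ generators with two $b$-heavy sectors, each of dimension $\Theta(\Delta)$ and multiplicity at least $d^{L/2}$, and one label in each sector, such that:

1. A network of $O(\Delta)$ gates names the label with certainty from one copy.
2. Any local learner that is correct with probability at least $2/3$ on every test state needs $2^{\Omega(\Delta)}$ copies. This holds even with unlimited computation and complete descriptions of the training states.

By Proposition 1, the first exponent in Theorem 1 is therefore also optimal for $d\ge5$. The example has the properties that Mints and Anschuetz require of their sectors: growing but polynomial dimension, and exponential multiplicity. Its network is written down explicitly. We do not claim that gradient descent on their random ansatz finds it.

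### 3.4 Algebras of Polynomial Dimension

When the whole algebra is small, a stronger conclusion holds.

**Theorem 4.** If the supports of the generators together contain $n$ sites, then
$$\log_2\dim\mathcal A\ \ge\ \frac{n}{2kd^k}.$$
In particular, if $\dim\mathcal A=\mathrm{poly}(L)$, the generators act on only $O(\log L)$ sites. A local learner then solves fragment classification and simulates networks in polynomial time.

**Remark.** The constant is optimal up to a factor of $2kd$. Let each basis state of $k-1$ sites control the projectors $|0\rangle\langle0|$ on $t$ sites of its own. Then $n>td^{k-1}$ and $\dim\mathcal A\le d^{k-1}2^t$.

Appendix A proves Lemmas 1–3 and Theorems 1–4.

## 4 Applications

Suppose that each sector in a dataset has dimension at most $N$, and that its copies fill at least a fraction $\delta$ of the Hilbert space. Then we may take $b=\max\{1,\log_2(N/\delta)\}$. For $N=\mathrm{poly}(L)$, the worst-case cost for a local learner is as follows. The lower bounds in the last two rows assume $d\ge5$.

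| Setting | Cost |
|---|---|
| $\dim\mathcal A=\mathrm{poly}(L)$, any fixed $k$ | $\mathrm{poly}(L)$ |
| $\delta=1/\mathrm{poly}(L)$, $k=2$ | $\mathrm{poly}(L)$ |
| $\delta=1/\mathrm{poly}(L)$, $k\ge3$ | $2^{\Theta(\log^{k-1}L)}$ |
| $\delta=2^{-\Theta(L^{1/(k-1)})}$ | $2^{\Theta(L)}$ |

The restriction to a few sectors, which Mints and Anschuetz offer as a fallback, is thus essential to any superpolynomial advantage. An exponential advantage further requires a sector that fills at most a $2^{-\Omega(L^{1/(k-1)})}$ fraction of the Hilbert space.

Lattice models such as the Temperley–Lieb chain lie on the rare side of this boundary. They have $\Omega(L)$ nonscalar generators with disjoint supports. Each joint eigenspace of these has relative dimension $2^{-\Omega(L)}$, so $\tau_\lambda\le2^{-\Omega(L)}$ by (F1). Theorem 2 gives no efficient algorithm for them. Theorem 3 with $k=2$ and $b=\Theta(L)$ shows that any efficient local learner must use more about a model than its locality and the small dimension of its sectors.

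## 5 Conclusion

For fixed $k\ge2$ and $d\ge5$, classifying $b$-heavy sectors from local measurements has worst-case cost $2^{\Theta(\min\{L,\,b^{k-1}\})}$, up to polynomial factors. The upper bound holds for every fixed $d$ and is computed from the generators alone.

Two questions remain. We do not know the optimal exponent for $d\le4$. Also, our lower bound concerns access to quantum inputs, and it would be useful to extend it to learners that make entangled measurements chosen independently of the generators.

## Appendix A: Proofs of the Main Results

A functional on some tensor factors is applied to a larger tensor by contracting those factors only. It *kills* the tensor if the result is zero. Lemmas 4–6 are stated in Appendix B.

### Proof of Lemma 1

Sites outside $S_0$ and the petals are idle. Deleting them changes neither $\tau_\lambda$ nor anchoring, so assume there are none.

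**The equations of the commutant.** Put $W_g=\mathcal L(\mathcal H_{C_g})$ and $E_j=\mathcal L(\mathcal H_{P_j})$. To each generator $h$ not supported in $S_0$, assign a pair $(g,j)$ such that $h$ is supported in $C_g\cup P_j$. The matrix entries of the map $[h,\cdot\,]$ are functionals on $W_g\otimes E_j$, which we call *equations of type $(g,j)$*. An operator on $\mathcal H$ commutes with $h$ exactly when these functionals kill it.

Let $F_j$ be the set of *slices* $\rho(\,\cdot\otimes e)\in W_g^*$, where $g$ is arbitrary, $\rho$ is an equation of type $(g,j)$, and $e$ is a matrix unit of $E_j$. We regard $F_j$ as a subset of the external direct sum $\bigoplus_gW_g^*$, whose dimension is at most $D=\kappa d^{2k}$. For $Z\subseteq[n]$, put
$$F(Z)=\mathrm{span}\bigcup_{j\in Z}F_j,\qquad \mathrm{cut}(Z)=\{j:F_j\not\subseteq F(Z)\}.$$

Apply Lemma 5 with $\alpha=d^{-2k}$, which gives $s_0=O(\kappa+b)$. Our list consists of the cuts of size at most $s_0$. Call $Y\subseteq[n]$ *good* if every cut $J$ with $|J\cap Y|\le D$ is listed.

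Let $\lambda$ be a sector that is not anchored on any listed $S_J$. Let $K\subseteq\mathcal C$ be its block $\mathrm{Id}\otimes\mathcal L(\mathbb C^{N'_\lambda})$, of dimension $(N'_\lambda)^2$.

*Claim: for every good $Y$, some nonzero functional on $\bigotimes_{j\in Y}E_j$ kills $K$.*

Granting the claim, let $Y$ contain each $j$ independently with probability $1/\dim E_j\ge\alpha$. Lemmas 6 and 5 give
$$\tau_\lambda^2=\frac{\dim K}{\dim\mathcal L(\mathcal H)}\le\Pr[Y\text{ is not good}]<4^{-b}.$$
So $\lambda$ is not $b$-heavy, as required. We prove the claim in three steps.

**Step 1: a basis drawn from distinct petals.** Choose $Z\subseteq Y$ minimizing $|Y\setminus Z|+\dim F(Z)$. Comparison with $Z=Y$ gives $|Y\setminus Z|\le D$. The cut $J=\mathrm{cut}(Z)$ is disjoint from $Z$, so $|J\cap Y|\le D$ and $J$ is listed.

By minimality, every $Z'\subseteq Z$ satisfies $|Z\setminus Z'|+\dim F(Z')\ge\dim F(Z)$. Lemma 4 therefore gives a set $B\subseteq Z$ and a basis of $F(Z)$ of the form
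$$u_j=\rho_j(\,\cdot\otimes e_j)\in F_j\qquad(j\in B).$$
Let $B_g=\{j\in B:u_j\in W_g^*\}$. Each $u_j$ lies in a single summand, so $(u_j)_{j\in B_g}$ is a basis of $F(Z)\cap W_g^*$.

**Step 2: determinants.** For $j\in B_g$, all slices of $\rho_j$ lie in $F(Z)\cap W_g^*$. Hence
$$\rho_j=\sum_{l\in B_g}u_l\otimes a_{jl},\qquad a_{jl}\in E_j^*,\qquad a_{jl}(e_j)=\delta_{jl}.$$
Regard $a_{jl}$ as a linear polynomial in commuting coordinates on $E_j$. Different rows use different petals. So $f_g=\det(a_{jl})_{j,l\in B_g}$ is multilinear, and defines a functional on $\bigotimes_{j\in B_g}E_j$. It is nonzero because $f_g(\bigotimes_je_j)=1$. An empty determinant is $1$.

The cofactor $\mathrm{cof}_{jl}$ involves only the petals in $B_g\setminus\{j\}$, and Cramer's rule gives
$$u_l\otimes f_g=\sum_{j\in B_g}\rho_j\otimes\mathrm{cof}_{jl}\qquad(l\in B_g).\tag{2}$$
Each $\rho_j$ kills $\mathcal C$, so $u_l\otimes f_g$ does too. The sets $B_g$ are disjoint, so $f=\bigotimes_gf_g$ is a nonzero functional on the petals in $B$. We show that $f$ kills $K$.

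**Step 3: contraction produces an anchor.** Take $X\in K$ and any functional $\varphi$ on the petals outside $J\cup B$. Put
$$X'=(f\otimes\varphi)(X)\in\mathcal L(\mathcal H_{S_J}).$$
The contraction involves only sites outside $S_J$, so $X'$ commutes with every generator supported in $S_J$. By (2), every element of $F(Z)\cap W_g^*$ kills $X'$. This includes all slices of equations of type $(g,j)$ with $j\notin J$. Therefore
$$X'\otimes A\in\mathcal C\qquad\text{for every }A\in\mathcal L(\mathcal H_{S_J^c}).$$

Take $A=|y\rangle\langle y_0|$, with $y_0$ a fixed unit vector. For every generator $h$ and all vectors $x,y$,
$$h(X'x\otimes y)=(X'\otimes A)\,h(x\otimes y_0)=\big(X'\langle y_0|h|y_0\rangle x\big)\otimes y.$$
So the range of $X'$ lies in $V_{S_J}$.

The sector $\lambda$ does not occur in the invariant subspace $V_{S_J}\otimes\mathcal H_{S_J^c}$. That subspace is therefore orthogonal to the range of $X$, and $(X'^\dagger\otimes\mathrm{Id})X=0$. Contracting this identity with $f\otimes\varphi$ gives $X'^\dagger X'=0$, so $X'=0$. Since $\varphi$ was arbitrary, $f$ kills $X$. Tensoring $f$ with any nonzero functional on the petals in $Y\setminus B$ proves the claim. ∎

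### Proof of Lemma 2

By (F1), it suffices to treat the algebra of the $r$ given generators. Use the preceding proof with $\kappa=1$ and $S_0=C$. Then $D=d^{2k}$ and $s_0=O(b)$. Put $r=(s_0+2)D+1$.

Successively choose disjoint sets $G_1,\dots,G_{s_0+1}\subseteq[r]$, each of size at most $D$, such that
$$F(G_t)=F\big([r]\setminus(G_1\cup\dots\cup G_{t-1})\big).$$
The set $Q$ of unused indices has more than $D$ elements.

A cut $J=\mathrm{cut}(Z)$ of size at most $s_0$ misses some $G_t$. Then $F_j\subseteq F(G_t)\subseteq F(Z)$ for every $j\in Q$, so $J$ misses $Q$. Thus every $b$-heavy sector is anchored on the complement of $\bigcup_{j\in Q}P_j$.

The partial traces $\bar h_j$ for $j\in Q$ are Hermitian operators on $C$. There are more than $d^{2k}$ of them, so they are linearly dependent over $\mathbb R$. Now apply (1). ∎

### Proof of Theorem 1

**Discarding generators.** Following the proof of the sunflower lemma, grow a tree whose nodes are sets of sites, with root $\emptyset$. At a node $C$ with $|C|<k$, greedily choose a maximal family of generators whose supports strictly contain $C$ and are pairwise disjoint outside $C$.

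- If the family has at least $r$ members, Lemma 2 expresses one generator through others on all $b$-heavy sectors. Discard that generator and restart the tree.
- Otherwise the family covers fewer than $kr$ sites outside $C$. For each such site $v$, give $C$ the child $C\cup\{v\}$.

The process ends in polynomial time. Call the remaining generators *retained*, and let $\mathcal A_0$ be their unital algebra. Back substitution expresses each generator as a real combination of retained ones, valid on all $b$-heavy sectors. By (F1) and (F2), these sectors are distinct $b$-heavy sectors of $\mathcal A_0$.

By maximality, a retained support that strictly contains a node also contains one of its children. Every retained support is therefore a node. There are at most $(kr)^t$ nodes at depth $t$, so the retained generators cover $O(b^k)$ sites. This proves the second assertion.

**The last level.** Let $S_0$ be the union of the nodes of depth at most $k-1$. Take the nodes of depth $k-1$ as cores, and the individual sites outside $S_0$ as petals. Both $|S_0|$ and $\kappa$ are $O(b^{k-1})$.

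Lemma 1 applies to the retained generators. Since $k\ge2$, it gives a list $\mathcal S$ of $2^{O(b^{k-1})}$ sets of $O(b^{k-1})$ sites, each containing $S_0$. Every $b$-heavy sector of $\mathcal A_0$ is anchored on one of them.

Fix $S,S'\in\mathcal S$, and take partial traces over the complement of $S\cup S'$. If a retained generator is not supported in $S\cup S'$, its partial trace is supported in a core. These partial traces span a real space of dimension at most $\kappa d^{2k}$. Choose generators whose partial traces form a basis of this space, and let $R(S,S')$ be the union of $S\cup S'$ and their supports.

Then $|R(S,S')|=O(b^{k-1})$. By (1), for the retained generators this set carries all sectors of $\mathcal A_0$ anchored on $S$ or $S'$. For the $b$-heavy sectors of $\mathcal A$ among them, the earlier expressions extend this to the discarded generators. This proves the first assertion. ∎

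### Proof of Theorem 2

If $L\le b^{k-1}$, apply Proposition 1 with $R$ the set of all sites. Otherwise compute $\mathcal S$ and the sets $R(S,S')$ as above. For each input state, it suffices to find some $S\in\mathcal S$ on which its sector $\lambda$ is anchored as a sector of $\mathcal A_0$. Proposition 1 then compares the test state with each training state and simulates the networks.

For $S,S'\in\mathcal S$, put $R=R(S,S')$. Let $\mathcal B$ be the unital algebra of the retained generators supported in $R$. Let $z_{S,S'}\in\mathcal B$ be the central projector onto those sectors of $\mathcal B$ that occur in $V_S\otimes\mathcal H_{R\setminus S}$.

- If $\lambda$ is anchored on $S$, then for every $S'$ the projector $z_{S,S'}$ is the identity on one copy of $\lambda$. It is therefore the identity on all copies, and its expectation in the input state is $1$.
- If $\lambda$ is not anchored on $S$, take an $S'$ on which it is anchored. By (F2), $\lambda$ remains irreducible for $\mathcal B$ and inequivalent to every sector anchored on $S$. The expectation of $z_{S,S'}$ is then $0$.

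Estimate all these expectations to error $1/3$, and choose an $S$ for which every estimate exceeds $1/2$. Over all input states there are $\mathrm{poly}(L)2^{O(\Delta)}$ estimates, so a union bound gives the stated failure probability.

It remains to compute the projectors. The space $V_S$ is the largest subspace of
$$\{x:(h_i-\bar h_i)(x\otimes y)=0\text{ for all retained }h_i\text{ and all }y\}$$
that is invariant under the retained $\bar h_i$. Each condition involves at most $|S|+k$ sites. The operator $\mathrm{Id}-z_{S,S'}$ is the Hilbert–Schmidt projection of $\mathrm{Id}$ onto the ideal of elements of $\mathcal B$ that vanish on $V_S\otimes\mathcal H_{R\setminus S}$. Both are found by exact linear algebra over $\mathbb Q(i)$ in time $\mathrm{poly}(L)2^{O(\Delta)}$. ∎

### Proof of Lemma 3

Each of $g_v$ and $g_v^\dagger$ checks the toggle and the occupied site of every register. On the legal subspace we therefore have
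$$h_v=|v+1\rangle\langle v|\otimes G_v+\text{h.c.},\qquad G_{2t}=U_t,\quad G_{2t+1}=\mathrm{Id}.$$
The operator $O$ is a traceless Hermitian unitary. If $O\psi=\pm\psi$, the $2T$ vectors $|v\rangle\otimes G_{v-1}\cdots G_0\psi$ span an invariant subspace. In this basis $h_v=|v+1\rangle\langle v|+\text{h.c.}$, except that $h_{2T-1}$ has the sign $\pm$.

Since $h_{v-1}^2h_v^2=|v\rangle\langle v|$, the generators produce every matrix unit, so the subspace is irreducible. The identity $h_{2T-1}\cdots h_0\,|0\rangle\langle0|=\pm|0\rangle\langle0|$ shows that the two signs are inequivalent. Each sign occurs
$$\tfrac12\dim\mathcal K=d^{L-(k-1)w}\ge\max\{2^{-b}d^L,\ d^{L/2}\}$$
times in the legal subspace.

Apply the gates $\exp(-\tfrac{i\pi}2h_v\otimes|1\rangle\langle1|)$ for $v=0,\dots,2T-1$. When the ancilla is $|1\rangle$, they move the state once around the ring and multiply it by $\pm(-1)^T$. One Hadamard gate on the ancilla before them and one after reveal the sign. ∎

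### Proof of Theorem 3

**The observable.** Let $n'=\lfloor(T-1)/26\rfloor$ and $n=3n'$. Use two levels of each of $n$ data sites as a qubit, and group these qubits into triples. On a triple, put
$$o=\tfrac35\,X\otimes X\otimes X+\tfrac45\,Z\otimes Z\otimes Z.$$
Let $C$ be the circuit of CNOT gates $1\to2$, $1\to3$, $2\to1$, $3\to1$. It conjugates $XXX$ to $X_1$ and $ZZZ$ to $Z_1$. Hence $o=C^\dagger\sigma C$, where $\sigma=\tfrac35X_1+\tfrac45Z_1$ is a traceless Hermitian unitary.

On each triple, let $U$ apply $C$ and then the bus gate $\frac{1+\sigma}2\otimes\mathrm{Id}+\frac{1-\sigma}2\otimes X_{\rm bus}$. A CNOT takes three bus gates: swap the control into the bus, apply the gate, and swap back. Thus $U$ has $13n'$ bus gates, all with rational entries. Each acts as the identity when its data site is outside the qubit subspace. On the qubit subspace,
$$O=Z_{\rm bus}\otimes o^{\otimes n'}.$$
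Lemma 3 now gives everything except the lower bound.

For a product state of three qubits with Bloch vectors $(x_j,y_j,z_j)$, Cauchy–Schwarz gives
$$|\langle o\rangle|\le\tfrac45(|x_1x_2|+|z_1z_2|)\le\tfrac45.$$
Put $\gamma=(4/5)^{n'}$ and $\Pi_\pm=(\mathrm{Id}\pm o^{\otimes n'})/2$. These projectors have rank $2^{n-1}$, and every unit product vector $\phi$ satisfies
$$\langle\phi|\Pi_\pm|\phi\rangle\ge(1-\gamma)/2.\tag{3}$$

**The transcripts.** Let the test state have clock value $0$, with the bus and the unused data sites in $|0\rangle$. Put the $n$ qubits in a Haar-random unit vector $\psi$ in the range of $\Pi_\pm$, independent of the training states. Its label is $(\pm,0)$. We use the likelihood-ratio method of Chen et al. (2021).

Suppose a local learner uses $t$ copies. Refine each measurement outcome into rank-one product operators, which only gives the learner more information. A complete transcript then has probability $\omega\prod_{j=1}^t|\langle\phi_j|\psi\rangle|^2$. Here the $\phi_j$ are unit product vectors on the $n$ qubits, and neither they nor $\omega\ge0$ depend on $\psi$. With maximally mixed qubits in place of $\psi$, the same transcript has probability $\omega2^{-nt}$.

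The formula for Haar moments gives
$$\mathbb E_\psi\prod_{j=1}^t|\langle\phi_j|\psi\rangle|^2=\frac{\mathrm{per}\big(\langle\phi_j|\Pi_\pm|\phi_l\rangle\big)_{j,l}}{\prod_{j=1}^t(2^{n-1}+j-1)}.$$
The permanent of a positive semidefinite matrix is at least the product of its diagonal entries (Marcus, 1963). By (3), the right side is at least
$$2^{-nt}\,(1-t\gamma-t^22^{-n}).$$
If $t\le1/(4\gamma)$, the last factor is at least $1-\frac14-\frac1{16}=\frac{11}{16}$.

The transcript distributions for the two signs then both dominate $\frac{11}{16}$ times the same probability distribution. Their total variation distance is at most $\frac5{16}<\frac13$, so the learner cannot succeed with probability $2/3$ on both. Hence $t>\frac14(5/4)^{n'}=2^{\Omega(\Delta)}$. ∎

### Proof of Theorem 4

We use a potential of the kind that appears in the entropy formulas of Pimsner and Popa (1986):
$$\Phi(\mathcal A)=\sum_\lambda N_\lambda\tau_\lambda\log_2\frac{N_\lambda}{\tau_\lambda}.$$
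The weights $N_\lambda\tau_\lambda$ sum to $1$. Jensen's inequality therefore gives $\Phi(\mathcal A)\le\log_2\sum_\lambda N_\lambda^2=\log_2\dim\mathcal A$. The algebra of scalars has $\Phi=0$.

**The increment.** Let $\mathcal B\subseteq\mathcal B'$ be unital $*$-algebras on $\mathcal H$. Denote their sectors by $\lambda$ and $\nu$, and the corresponding central projectors by $z_\lambda$ and $z_\nu$. If $\lambda$ occurs $m_{\lambda\nu}$ times in $\nu$, then
$$N_\nu=\sum_\lambda m_{\lambda\nu}N_\lambda,\qquad\tau_\lambda=\sum_\nu m_{\lambda\nu}\tau_\nu.\tag{4}$$
The numbers $\pi_{\lambda\nu}=N_\lambda m_{\lambda\nu}\tau_\nu=d^{-L}\mathrm{Tr}(z_\lambda z_\nu)$ form a probability distribution with marginals $N_\lambda\tau_\lambda$ and $N_\nu\tau_\nu$. Hence
$$\Phi(\mathcal B')-\Phi(\mathcal B)=\sum_{\lambda,\nu}\pi_{\lambda\nu}\Big(\log_2\frac{N_\nu}{N_\lambda}+\log_2\frac{\tau_\lambda}{\tau_\nu}\Big).$$
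By (4), both logarithms are nonnegative when $m_{\lambda\nu}>0$. Call such a pair *tight* if $N_\nu<2N_\lambda$ and $\tau_\lambda<2\tau_\nu$. Let $\beta$ be the total weight of the other pairs. Then $\Phi(\mathcal B')-\Phi(\mathcal B)\ge\beta$.

**A small increment forces closeness in rank.** By (4), tight pairs have $m_{\lambda\nu}=1$, and no two of them share a $\lambda$ or a $\nu$. Let $P$ be the sum of $z_\lambda z_\nu$ over tight pairs, so that $\mathrm{Id}-P$ has rank $\beta d^L$.

Given $h\in\mathcal B'$, define $a\in\mathcal B$ as follows. For each tight pair, let $a^\lambda$ be the compression of $h^\nu$ to the unique copy of $\lambda$ in $\nu$. Set the remaining blocks to zero. Then $P(h-a)P=0$, so
$$\mathrm{rank}(h-a)\le2\beta d^L.$$

**A new site forces distance in rank.** Suppose $h$ is $k$-local and acts nontrivially on a site where $\mathcal B$ acts trivially. Choose a Hermitian operator $\sigma$ on that site with $[h,\sigma]\ne0$. This commutator is traceless, anti-Hermitian and supported on at most $k$ sites. Its rank is therefore at least $2d^{L-k}$. It also equals $[h-a,\sigma]$, whose rank is at most $4\beta d^L$. So $\beta\ge1/(2d^k)$.

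Start from the scalars, and repeatedly adjoin a generator that acts on a site not yet covered. At least $n/k$ such steps are possible, and each raises $\Phi$ by at least $1/(2d^k)$. The result is a subalgebra of $\mathcal A$, which proves the inequality. The union of the supports carries all sectors, so Proposition 1 gives the final assertion. ∎

## Appendix B: Details on Transversals, Cuts and Dimension Bounds

In Lemmas 4 and 5, $F_1,\dots,F_n$ are finite subsets of a vector space of dimension at most $D$. As before, $F(Z)$ is the span of the $F_j$ with $j\in Z$, and a *cut* is a set of the form $\{j:F_j\not\subseteq F(Z)\}$.

**Lemma 4 (Rado, 1942; Perfect, 1969).** Fix $Z\subseteq[n]$. The largest size of a set $B\subseteq Z$ with linearly independent representatives $u_j\in F_j$, $j\in B$, is
$$\min_{Z'\subseteq Z}\big(|Z\setminus Z'|+\dim F(Z')\big).$$

The next lemma follows the pattern of cut counting in graph sampling (Karger, 1999).

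**Lemma 5.** There are at most $\binom{s+D}D$ cuts of size $s$. All cuts of size at most $s$ can be listed in time $2^{s+D}$ times a polynomial. Moreover, let $0<\alpha\le1$ and
$$s_0=\Big\lceil\frac4\alpha\Big((D+1)\ln\frac{10}\alpha+2b\Big)\Big\rceil.$$
If $Y$ contains each index independently with probability at least $\alpha$, then with probability greater than $1-4^{-b}$, every cut $J$ with $|J\cap Y|\le D$ has size at most $s_0$.

*Proof.* Encode a cut $J$ by scanning $j=1,\dots,n$. Keep track of the span $W$ of those earlier $F_{j'}$ with $j'\notin J$. If $F_j\subseteq W$, then necessarily $j\notin J$, and we write nothing. Otherwise we write $1$ if $j\in J$ and $0$ if not.

Each $0$ increases $\dim W$, so the word has $|J|$ ones and at most $D$ zeros. It determines $J$, even after padding with zeros. This proves the count. To list the cuts, decode every word of length $s+D$ and keep the valid outputs.

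For a cut of size $s$, Markov's inequality gives
$$\Pr[|J\cap Y|\le D]\le2^D\,\mathbb E\,2^{-|J\cap Y|}\le2^De^{-\alpha s/2}.$$
With $x=\alpha/4$, we also have $\binom{s+D}D\le(1+x)^{s+D}x^{-D}\le e^{\alpha s/4}(5/\alpha)^D$. The failure probability is therefore at most
$$(10/\alpha)^D\sum_{s>s_0}e^{-\alpha s/4}\le(10/\alpha)^{D+1}e^{-\alpha s_0/4}\le e^{-2b}<4^{-b}.\qquad∎$$

The last lemma is a tensor analogue of Pajor's (1985) form of the Sauer–Shelah lemma.

**Lemma 6.** Let $K$ be a subspace of $W\otimes E_1\otimes\dots\otimes E_n$, where all factors are nonzero finite-dimensional complex vector spaces. Let $\mathcal G$ be a family of subsets of $[n]$. Suppose that for each $Y\in\mathcal G$, a nonzero functional $f_Y$ on $\bigotimes_{j\in Y}E_j$ kills $K$. Then
$$\frac{\dim K}{\dim W\prod_j\dim E_j}\le\Pr[Y\notin\mathcal G],$$
where $Y$ contains each $j$ independently with probability $1/\dim E_j$.

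*Proof.* A product of nonzero polynomials is nonzero. So there are nonzero vectors $e_j^0\in E_j$ with $f_Y(\bigotimes_{j\in Y}e_j^0)\ne0$ for all $Y\in\mathcal G$. Extend each $e_j^0$ to a basis $e_j^0,e_j^1,\dots$ of $E_j$. For $X\in K$, write
$$X=\sum_yX_y\otimes e_1^{y_1}\otimes\dots\otimes e_n^{y_n},\qquad X_y\in W,$$
and put $Y(y)=\{j:y_j=0\}$.

Suppose $Y(y)\in\mathcal G$. Take the component of the equation $f_{Y(y)}(X)=0$ indexed by the coordinates of $y$ outside $Y(y)$. It expresses $X_y$ as a fixed linear combination of other $X_{y'}$, where $y'$ agrees with $y$ outside $Y(y)$. Each such $y'$ has $Y(y')\subsetneq Y(y)$.

By induction on $|Y(y)|$, the element $X$ is determined by the $X_y$ with $Y(y)\notin\mathcal G$. The fraction of such $y$ is exactly the stated probability. ∎
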